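\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vms}{V_{\mathrm{ms}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}

\title{Multiscale Riccati equations for unbounded and cheap controls}
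\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coarse approximations of differential and algebraic Riccati equations for the control of a symmetric, coercive diffusion equation with bounded measurable coefficients and no terminal cost. Known error bounds deteriorate when the input operator is unbounded or the control cost is small. We show that this is a defect of Galerkin projection itself: for every trial space, some admissible input operator produces an error of order one. We then analyze a Riccati equation of the same size, posed on a localized orthogonal decomposition space, in which the stationary fine-scale response to the input is kept in the cost. For bounded observations, its error in the $L^2$ operator norm is $O(H^2\log^2H^{-1})$, uniformly in the time horizon and the microstructure. The constant depends on the input only through its stationary gain, so that Neumann boundary controls and point controls cause no loss of order. If the whole state is penalized, the constant is independent of both the input operator and the control cost. Observations bounded relative to the power $\gamma\in(0,1/2)$ of the diffusion operator give the optimal order $2-4\gamma$, under a corresponding gain bound. Relative to a fine finite element reference solution, the coarse matrices can be computed on patches with polylogarithmically many layers. For bounded observations and an infinite horizon, we also construct a coarse dynamic feedback that is nearly optimal for the original system.
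\end{abstract}

\section{Introduction}
A linear quadratic regulator (LQR) problem asks for the input $u$ that minimizes
\begin{equation}\label{eq:cost}
J_T(x_0,u)=\int_0^T(\Qc y,y)+(\Rc u,u)\,dt,
\end{equation}
where the state $x$ and the output $y$ satisfy
\begin{equation}\label{eq:state}
\dot x=-Ax+\Bc u,\qquad x(0)=x_0,\qquad y=\Cc x .
\end{equation}
The minimum equals $(X(T)x_0,x_0)$, where $X$ solves the differential Riccati equation (DRE)
\begin{equation}\label{eq:DRE}
\dot X=-AX-XA+\Cc^*\Qc\Cc-X\Bc\Rc^{-1}\Bc^*X,\qquad X(0)=0 .
\end{equation}
For $T=\infty$ one obtains the stationary, or algebraic, Riccati equation (ARE). See \cite{LT} for the general theory.

We consider $A=-\nabla\cdot(\kappa\nabla\,\cdot)$ with a coefficient $\kappa$ that varies on scales which a coarse mesh of width $H$ does not resolve. M{\aa}lqvist, Persson and Stillfjord \cite{MPS} projected \eqref{eq:DRE} onto the space given by the localized orthogonal decomposition (LOD) \cite{MP,HM}. They proved an $L^2$ operator-norm error of order $H^2\log H^{-1}$ that is independent of the variations of $\kappa$. Their theorem requires bounded $\Bc$ and $\Cc$, and its constant grows with $T$ and with $\norm{\Bc\Rc^{-1}\Bc^*}$. They left boundary control and the ARE as open problems.

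Similar limitations are present for smooth coefficients. With bounded inputs, finite elements give order $H^2\log H^{-1}$ \cite{KK}; see \cite{HSA} for recent work on full discretizations. When only $A^{-\theta}\Bc$ is bounded, with $\theta<1$, the general approximation theory for AREs in \cite[Chapter~4]{LT} gives the orders below $2(1-\theta)$, and improvements require additional regularity hypotheses. These estimates are not uniform in the cheap control limit $\Rc\to0$, which describes the best performance that given actuators can achieve \cite{KS}.

Our main result is that the input need not limit the accuracy at all. Let $\Pi$ be the $L^2$-orthogonal projection onto the LOD space. We replace $\dot x$ by $\Pi\dot x$ in \eqref{eq:state} and change nothing else. The resulting LQR problem has a Riccati equation on the LOD space, and for bounded $\Cc$ its solution satisfies
\begin{equation}\label{eq:intro}
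\sup_{0<T\le\infty}\norm{X(T)-X_H(T)\Pi}\le C\,\Gamma H^2\log^2H^{-1}.
\end{equation}
Here $\Gamma\ge1$ may be taken as a bound for the stationary gain $\norm{A^{-1}\Bc\Rc^{-1/2}}$, which includes the endpoint $\theta=1$. If $\Cc^*\Qc\Cc$ is boundedly invertible, $\Gamma$ may instead be chosen \emph{independently of $\Bc$ and $\Rc$}. In contrast, we prove that every Galerkin space of the same dimension has a worst-case error of at least $cH^{2(1-\theta)}$.

Neglecting fast dynamics while keeping their stationary effect is a classical idea, known as singular perturbation approximation \cite{KKO,LA}. It amounts to projecting the reciprocal system, whose use for Riccati equations with unbounded coefficients goes back to \cite{Curtain}. Within LOD, correctors for boundary data appear in \cite{HM}, and correctors for a stationary optimality system in \cite{BGS}. Our contribution is the uniform error analysis. Its main ingredient is that optimal controls have almost half a derivative in time, with a bound that does not involve $\Bc$ or $\Rc$. We prove this by adapting the variational difference quotient argument of Savar\'e \cite{Savare}. It allows us to compare two systems through their input-output graphs, in the spirit of the gap metric \cite{GS}, and to avoid Gr\"onwall's lemma.

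The paper is organized as follows. Section~\ref{sec:setting} states the assumptions and Section~\ref{sec:space} defines the coarse equation. The upper and lower error bounds are proved in Section~\ref{sec:error}. Section~\ref{sec:matrix} gives the matrix-valued equation and localizes its assembly, and Section~\ref{sec:feedback} treats the closed loop. In Section~\ref{sec:general} we extend the result to cheap control with partial observation. The paper is purely analytical and does not consider time discretization.

\section{Setting}\label{sec:setting}
Let $\Omega\subset\R^d$, $d\le3$, be a bounded polyhedral Lipschitz domain. Let $V$ consist of the functions in $H^1(\Omega)$ that vanish on a given nonempty union of boundary faces. The coefficient $\kappa$ is measurable and symmetric, with eigenvalues in $[\alpha,\beta]\subset(0,\infty)$. The form $a(v,w)=\int\kappa\nabla v\cdot\nabla w$ on $V$ defines a self-adjoint operator $A$ on $L^2=L^2(\Omega)$. We denote its eigenvalues by $0<\lambda_1\le\lambda_2\le\cdots$ and its orthonormal eigenfunctions by $e_1,e_2,\dots$. The control space $U$ and the observation space $Z$ are separable real Hilbert spaces.

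\begin{assumption}\label{ass:basic}
The weights $\Qc\ge0$ and $\Rc>0$ are bounded and self-adjoint, and $\Rc^{-1}$ is bounded. For some $\gamma\in[0,1/2)$, the operators $A^{\gamma-1}\Bc\colon U\to L^2$ and $\Cc A^{-\gamma}\colon L^2\to Z$ are bounded. The cost is scaled so that $\norm{\Qc^{1/2}\Cc A^{-\gamma}}\le1$.
\end{assumption}

\begin{assumption}\label{ass:gain}
There is a number $\Gamma\ge1$ such that at least one of the following holds:
\begin{itemize}
\item[(i)] $\norm{A^{\gamma-1}\Bc\Rc^{-1/2}}\le\Gamma$;
\item[(ii)] $\gamma=0$, and $\norm v\le\Gamma\norm{\Qc^{1/2}\Cc v}$ for all $v\in L^2$.
\end{itemize}
\end{assumption}

Alternative (ii) puts no bound on the size of $\Bc$ or $\Rc^{-1}$. Alternative (i) covers Neumann control, for which $A^{-1/2}\Bc$ is bounded. For $\gamma>1/4$ this may be combined with boundary observation. With $\gamma=0$ and $V=H_0^1$, it also covers finitely many actuators given by finite measures, such as point sources. Indeed, $A^{-1}$ maps $L^2$ boundedly into $C(\overline\Omega)$, independently of the variations of $\kappa$ \cite[Chapter~8]{GT}. Dirichlet control is covered whenever the stationary lifting of the boundary data is bounded into $L^2$.

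We have $\norm{A(s+A)^{-1}}\le1$ for $\re s\ge0$. Hence \eqref{eq:state} has a solution in $L^2(0,T;\dom A^\gamma)$ for every $x_0\in L^2$, $u\in L^2(0,T;U)$ and $T\in(0,\infty]$. We \emph{define} the bounded self-adjoint operator $X(T)$ by
\[
(X(T)x_0,x_0)=\min_uJ_T(x_0,u).
\]
This is the usual solution of the DRE or ARE whenever the theory in \cite{LT} applies.

The upper bounds below remain valid, with the same proofs, if $V$ and $L^2$ are both replaced by a finite element space $V_h$ on a refinement of the coarse mesh. Then $X$ is the fine-scale reference solution used in \cite{MPS}, and the assumptions refer to the discrete operators.

\section{Spatial discretization}\label{sec:space}
\subsection{Localized orthogonal decomposition}
Let $V_H\subset V$ be the space of continuous piecewise affine functions on a quasi-uniform, shape-regular mesh of width $H\le1/3$. Denote its nodal basis by $\varphi_1,\dots,\varphi_N$. Let $V_{\mathrm f}$ consist of the functions in $V$ that are $L^2$-orthogonal to $V_H$.

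For an element $K$ and $v_H\in V_H$, let $q_K$ solve $a(q_K,w)=\int_K\kappa\nabla v_H\cdot\nabla w$ in the subspace of $V_{\mathrm f}$ supported within $k$ element layers of $K$. We put $R_kv_H=v_H-\sum_Kq_K$ and $\Vms=R_kV_H$. Let $\Pi$ be the $L^2$-orthogonal projection onto $\Vms$, and let $\Pi'=I-\Pi$.

We take $k$ to be a sufficiently large multiple of $\log H^{-1}$. By \cite{MP,HM}, $R_k$ is then stable in the energy norm, and the Galerkin approximation of $A^{-1}g$ in $\Vms$ has energy error at most $CH\norm g$. The Aubin--Nitsche argument gives
\begin{equation}\label{eq:approx}
\norm{\Pi'A^{-1}}\le\eps_H:=C_{\mathrm{ms}}H^2,\qquad C_{\mathrm{ms}}\ge1.
\end{equation}
The inverse inequality in $V_H$ and the bound $\norm w\le CH\norm{\nabla w}$ on $V_{\mathrm f}$ give
\begin{equation}\label{eq:inverse}
\norm{v_H}\le\norm{R_kv_H}\le C\norm{v_H},\qquad\norm{A^{1/2}R_kv_H}\le CH^{-1}\norm{v_H}.
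\end{equation}
These constants depend only on $\alpha$, $\beta$, $\Omega$ and the mesh regularity.

\subsection{The coarse Riccati equation}\label{sec:coarse}
We approximate \eqref{eq:state} by
\begin{equation}\label{eq:quasistatic}
\frac{d}{dt}\Pi x_H=-Ax_H+\Bc u,\qquad\Pi x_H(0)=\Pi x_0,\qquad y_H=\Cc x_H,
\end{equation}
and use $y_H$ in \eqref{eq:cost}. To eliminate the fine scales, define
\[
A_H=(\Pi A^{-1}|_{\Vms})^{-1},\qquad\Ec=A^{-1}A_H\colon\Vms\to L^2,\qquad\Fc=(I-\Ec\Pi)A^{-1}.
\]
The function $\Ec\xi$ has the least energy among all $v\in V$ with $\Pi v=\xi$. The operator $\Fc\ge0$ is the solution operator of $a$ on $V\cap\ker\Pi$. Moreover,
\begin{equation}\label{eq:relations}
A_H\ge\lambda_1,\qquad\Pi\Ec=I,\qquad\Pi\Fc=\Fc\Pi=0,\qquad\norm{A^{1/2}\Ec\xi}=\norm{A_H^{1/2}\xi}.
\end{equation}

With $\xi=\Pi x_H$, equation \eqref{eq:quasistatic} reads $x_H=A^{-1}(\Bc u-\dot\xi)$. Applying $\Pi$ and solving for $\dot\xi$ gives $x_H=\Ec\xi+\Fc\Bc u$ and
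\begin{equation}\label{eq:coarse}
\dot\xi=-A_H\xi+\Bc_Hu,\qquad\xi(0)=\Pi x_0,\qquad y_H=\Cc_H\xi+\Dc_Hu,
\end{equation}
where
\begin{equation}\label{eq:coarseops}
\Bc_H=\Ec^*\Bc=A_H\Pi A^{-1}\Bc,\qquad\Cc_H=\Cc\Ec,\qquad\Dc_H=\Cc\Fc\Bc .
\end{equation}
These three operators are bounded. The minimal cost for \eqref{eq:coarse} is therefore $(X_H(T)\Pi x_0,\Pi x_0)$, where $X_H(0)=0$ and
\begin{equation}\label{eq:DREH}
\begin{gathered}
\dot X_H=-A_HX_H-X_HA_H+\Cc_H^*\Qc\Cc_H-\Kc^*\Rc_H\Kc,\\
\Rc_H=\Rc+\Dc_H^*\Qc\Dc_H,\qquad\Kc=\Rc_H^{-1}(\Bc_H^*X_H+\Dc_H^*\Qc\Cc_H).
\end{gathered}
\end{equation}
For $T=\infty$ we take the stabilizing solution of the corresponding ARE. The term $\Dc_H^*\Qc\Dc_H$ is the price paid for exciting the fine scales. It is absent from the Galerkin equation, and it does not vanish when $\Rc\to0$.

\section{Error analysis}\label{sec:error}
Replacing $\Bc$ by $\Bc\Rc^{-1/2}$ and $\Cc$ by $\Qc^{1/2}\Cc$, we assume in all proofs that $\Qc=\Rc=I$. Norms and inner products of time-dependent functions are those of $L^2(0,T)$. In Sections~\ref{sec:prelim} and~\ref{sec:bounds}, the generic constant $C$ depends only on $\gamma$, on a lower bound for $\lambda_1$, and on the number $C_0$ where that occurs.

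\subsection{Preliminaries}\label{sec:prelim}
A \emph{multiplier} is a bounded holomorphic operator-valued function on $\re s>0$. Through the Laplace transform it acts as a causal operator on $L^2(0,T)$, for every $T\le\infty$. The norm of this operator is at most the supremum of the function. We use the same symbol for both.

For $\tau>0$, let $M_\tau=(1+\tau s)^{-1}$ and $D_\tau=I-M_\tau$. Thus $M_\tau$ is the moving average
\[
(M_\tau v)(t)=\frac1\tau\int_0^t\e^{-(t-t')/\tau}v(t')\,dt'.
\]
Since $I-2D_\tau=(1-\tau s)/(1+\tau s)$, this operator and its adjoint are contractions. Consequently $[v]_\tau=(D_\tau v,v)^{1/2}$ is a seminorm, and
\begin{equation}\label{eq:seminorm}
\max\{\norm{D_\tau v},\norm{D_\tau^*v}\}\le[v]_\tau\le\norm v .
\end{equation}

Fix $\eps\in(0,1/3]$ and put $\tau_j=2^j\eps$ for $j\in\mathbb Z$. We abbreviate the subscript $\tau_j$ by $j$. Direct calculation with the symbols shows that
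\begin{equation}\label{eq:telescope}
M_j-M_{j+1}=D_jM_{j+1},\qquad\tau_j^{-1}D_j-\tau_{j+1}^{-1}D_{j+1}=\tau_{j+1}^{-1}D_jD_{j+1}.
\end{equation}
The first lemma is the reason why our constants do not depend on the input operator.

\begin{lemma}\label{lem:projection}
Let $Y$ be a Hilbert space, and let $\Nc\subset L^2(0,T;Y)$ be a closed subspace that is invariant under all $M_j$. Then the orthogonal projection $P$ onto $\Nc$ satisfies
\[
[Pf]_i\le\tau_i^{1/2}\sum_{j\ge i}\tau_j^{-1/2}\norm{D_j^*f},\qquad i\in\mathbb Z .
\]
If $\Nc$ is instead invariant under all $M_j^*$, the same holds with $D_jf$ in place of $D_j^*f$.
\end{lemma}

\begin{proof}
Let $m=Pf$ and $\sigma=\sup_{j\ge i}\tau_j^{-1/2}[m]_j$, which is finite. For $n\ge i$ we have $D_nm\in\Nc$, and hence $[m]_n^2=(D_nm,f)$. Summing the second identity in \eqref{eq:telescope} and using \eqref{eq:seminorm}, we obtain
\[
\tau_n^{-1}[m]_n^2=\sum_{j\ge n}\tau_{j+1}^{-1}(D_{j+1}m,D_j^*f)\le\sigma\sum_{j\ge i}\tau_j^{-1/2}\norm{D_j^*f}.
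\]
Taking the supremum over $n$ proves the first claim. The second follows by taking adjoints throughout, which leaves the seminorms unchanged.
\end{proof}

From now on, we write
\[
\psi(\lambda)=\lambda^\gamma(1+\eps\lambda)^{1/2-\gamma},\qquad
\ell=\begin{cases}\log\eps^{-1},&\gamma=0,\\1,&\gamma>0.\end{cases}
\]
We call $f$ a \emph{free response} if $f(t)=W\psi(\Lambda)\e^{-t\Lambda}w$, where $\Lambda\ge\lambda_1/2$ is self-adjoint on some Hilbert space, $\norm w\le1$, and $W$ is an operator into $Y$ with $\norm W\le C_0$.

\begin{lemma}\label{lem:regularity}
Let $f$ be a free response, and let $P$ be the orthogonal projection onto a closed subspace $\Nc$ that is invariant under all $M_j$. Then $\norm f\le C$ and
\[
[Pf]_i+[f-Pf]_i\le C\ell^{1/2}\tau_i^{1/2-\gamma},\qquad i\ge0 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\psi(\lambda)^2/\lambda=(\lambda^{-1}+\eps)^{1-2\gamma}$. Write $f=f^a+f^b$ with $f^b=(t/T)f$, where $f^b=0$ if $T=\infty$. We claim that
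\begin{equation}\label{eq:data}
\sum_{j\ge i}\tau_j^{-1/2}\big(\norm{D_j^*f^a}+\norm{D_jf^b}\big)\le C\ell^{1/2}\tau_i^{-\gamma},\qquad i\ge0 .
\end{equation}
Given this, we apply Lemma~\ref{lem:projection} to $f^a$ with $\Nc$ and with the whole space. We apply its second part to $f^b$ with $\Nc^\perp$ and with the whole space. This bounds the seminorms of $Pf^a$, $f^a$, $(I-P)f^b$ and $f^b$, and the lemma follows.

To prove \eqref{eq:data}, consider $g^a=(1-t/T)\e^{-\lambda t}$ and $g^b=(t/T)\e^{-\lambda t}$, and let $\rho=\min\{T,1/\lambda\}$. Both functions have norm at most $\rho^{1/2}$, and their derivatives have norm at most $2\rho^{-1/2}$. Since $g^a(T)=0$ and $g^b(0)=0$, we have $D_j^*g^a=-\tau_jM_j^*\dot g^a$ and $D_jg^b=\tau_jM_j\dot g^b$. With $\rho'=\max\{\rho,\eps\}$ and $j\ge0$, it follows that
\begin{align*}
\tau_j^{-1/2}\psi(\lambda)\big(\norm{D_j^*g^a}+\norm{D_jg^b}\big)
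&\le4\psi(1/\rho)\min\{\tau_j/\rho,\rho/\tau_j\}^{1/2}\\
&\le C\tau_j^{-\gamma}\min\{\tau_j/\rho',\rho'/\tau_j\}^{1/2-\gamma}.
\end{align*}
In the last step we used $\psi(1/\rho)\le2\rho^{-\gamma}$ if $\rho\ge\eps$, and $\psi(1/\rho)\le2\eps^{1/2-\gamma}\rho^{-1/2}$ otherwise.

Write the $j$th term of \eqref{eq:data} as $\tau_j^{-\gamma}d_j$. The spectral theorem now gives $\sum_{j\ge0}d_j^2\le C$. Since $\rho'\le C$, it also gives $d_j\le C\tau_j^{\gamma-1/2}$. For $\gamma>0$, \eqref{eq:data} is then a geometric sum. For $\gamma=0$, we apply the Cauchy--Schwarz inequality to the $O(\ell)$ terms with $\tau_j\le1$ and sum the others geometrically.
\end{proof}

Next we compare two abstract systems with outputs $f_i+G_iu$, $i=1,2$. Here the $f_i$ are $Z$-valued functions and the $G_i$ are multipliers from $U$ to $Z$. We put $\Gc_iu=(G_iu,u)$, so that the costs are $J_i(u)=\norm{(f_i,0)+\Gc_iu}^2$. A hat denotes the Laplace transform.

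\begin{lemma}\label{lem:comparison}
Suppose that
\begin{itemize}
\item[(a)] $f_1$ and $f_2$ are free responses;
\item[(b)] $\norm{\hat f_1(\mathrm i\omega)-\hat f_2(\mathrm i\omega)}\le C_0\eps^{1-\gamma}$ for $|\omega|\le1/\eps$;
\item[(c)] $\norm{(G_1-G_2)u}\le C_0\eps(\norm{\Gc_iu}+\norm{\Gc_i\dot u})$ for $i=1,2$ and all $u\in H^1(0,T;U)$ with $u(0)=0$.
\end{itemize}
If $u_i$ minimizes $J_i$, then
\[
J_2(M_\eps u_1)\le J_1(u_1)+C\eps^{1-2\gamma}\ell^2,
\]
and the same holds with the indices interchanged.
\end{lemma}

\begin{proof}
The range of $\Gc_1$ is closed and invariant under all $M_j$. Let $P$ be the orthogonal projection onto it. Optimality means that $m:=\Gc_1u_1=-P(f_1,0)$, and then $J_1(u_1)=\norm z^2$ with $z=(f_1,0)+m$. By Lemma~\ref{lem:regularity},
\begin{equation}\label{eq:mz}
\norm m+\norm z\le C,\qquad[m]_j+[z]_j\le C\ell^{1/2}\tau_j^{1/2-\gamma},\quad j\ge0 .
\end{equation}
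We have $J_2(M_0u_1)=\norm{z+r}^2$, where $r=r'+r''$ and
\[
r'=(f_2-f_1,0),\qquad r''=((G_2-G_1)M_0u_1,0)-D_0m .
\]
Choose $n$ such that $1/2<\tau_n\le1$. We claim that
\begin{equation}\label{eq:residual}
\norm r\le C\ell^{1/2}\eps^{1/2-\gamma},\qquad\norm{M_jr}\le C\ell^{1/2}\eps^{1-\gamma}\tau_j^{-1/2},\quad0\le j\le n .
\end{equation}

For $r'$, condition (a) gives
\[
\int_{|\omega|>1/\eps}\norm{\hat f_i(\mathrm i\omega)}^2d\omega\le C\sup_\lambda\psi(\lambda)^2\min\{\eps,1/\lambda\}\le C\eps^{1-2\gamma}.
\]
Together with (b) and Plancherel's theorem, this yields
\begin{equation}\label{eq:free}
\norm{r'}^2\le C\eps^{1-2\gamma},\qquad\norm{M_jr'}^2\le C\eps^{2-2\gamma}\tau_j^{-1}+C(\eps/\tau_j)^2\eps^{1-2\gamma}.
\end{equation}
For $r''$, we apply (c) to $M_0u_1$ and to $M_jM_0u_1$. Using $sM_j=\tau_j^{-1}D_j$, we get
\[
\norm{r''}\le C(\eps\norm m+\norm{D_0m}),\qquad\norm{M_jr''}\le C\eps(\norm m+\tau_j^{-1}\norm{D_jm}).
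\]
Now \eqref{eq:residual} follows from \eqref{eq:mz} and $\eps\le\tau_j\le1$.

By \eqref{eq:telescope}, $I=D_0+\sum_{j=0}^{n-1}D_jM_{j+1}+M_n$. Therefore
\begin{align*}
|(z,r)|&\le[z]_0\norm r+\sum_{j=0}^{n-1}[z]_j\norm{M_{j+1}r}+\norm z\norm{M_nr}\\
&\le C\ell\eps^{1-\gamma}\sum_{j=0}^n\tau_j^{-\gamma}\le C\ell^2\eps^{1-2\gamma}.
\end{align*}
Expanding $\norm{z+r}^2$ proves the estimate. The hypotheses are symmetric in the two systems.
\end{proof}

It remains to relate \eqref{eq:state} to \eqref{eq:quasistatic}. Their solution operators are
\begin{equation}\label{eq:resolvents}
S=(s+A)^{-1},\qquad S_H=(s\Pi+A)^{-1}=\Fc+\Ec(s+A_H)^{-1}\Ec^*.
\end{equation}
They satisfy
\begin{equation}\label{eq:identity}
S_H-S=sS\Pi'S_H=sS_H\Pi'S .
\end{equation}
By continuity these identities extend to the range of $\Bc$. Both $A^\gamma S\Bc$ and $A^\gamma S_H\Bc$ are multipliers.

\begin{lemma}\label{lem:resolvent}
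For $\re s\ge0$ and $0\le\gamma<1/2$,
\begin{equation}\label{eq:fine}
\norm{A^\gamma S\Pi'}\le\eps_H^{1-\gamma},\qquad\norm{A^\gamma S_H\Pi'}\le2\eps_H^{1-\gamma}.
\end{equation}
If $u\in H^1(0,T;U)$ and $u(0)=0$, then $x=S\Bc u$ and $x_H=S_H\Bc u$ satisfy
\begin{equation}\label{eq:relative}
\norm{A^\gamma(x-x_H)}\le2\eps_H\min\{\norm{A^\gamma\dot x},\norm{A^\gamma\dot x_H}\}.
\end{equation}
\end{lemma}

\begin{proof}
Interpolation in \eqref{eq:approx} gives $\norm{\Pi'A^{-\theta}}=\norm{A^{-\theta}\Pi'}\le\eps_H^\theta$ for $0\le\theta\le1$. Since $\norm{AS}\le1$, the first bound follows.

For the second, let $s\Pi v+Av=\Pi'g$ with $\norm g=1$. Testing with $v$ and taking real parts gives
\[
\norm{A^{1/2}v}^2\le\norm{\Pi'v}\le\eps_H^{1/2}\norm{A^{1/2}v}.
\]
Thus $\norm{A^{1/2}v}\le\eps_H^{1/2}$ and $\norm{\Pi'v}\le\eps_H$. Applying $\Pi A^{-1}$ to the equation gives $(I+sA_H^{-1})\Pi v=\Pi A^{-1}\Pi'g$, so that also $\norm{\Pi v}\le\eps_H$. Hence
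\[
\norm{A^\gamma v}\le\norm v^{1-2\gamma}\norm{A^{1/2}v}^{2\gamma}\le2\eps_H^{1-\gamma}.
\]
Finally, \eqref{eq:identity} gives $x_H-x=S\Pi'\dot x_H=S_H\Pi'\dot x$. Combining this with \eqref{eq:fine} and $\norm{\Pi'A^{-\gamma}}\le\eps_H^\gamma$ proves \eqref{eq:relative}.
\end{proof}

\subsection{Error bounds}\label{sec:bounds}
We can now prove the main theorem. The choice $\eps=\Gamma\eps_H$ gives \eqref{eq:intro} for $\gamma=0$, and the order $H^{2-4\gamma}$ without logarithms for $\gamma>0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:gain} hold, and let $\Gamma\eps_H\le\eps\le1/3$. Then, for every $T\in(0,\infty]$,
\[
\norm{X(T)-X_H(T)\Pi}\le C\eps^{1-2\gamma}\ell^2 .
\]
Moreover, let $u_H$ be the optimal control of \eqref{eq:coarse}. Its moving average, applied to the original system, satisfies
\[
J_T(x_0,M_\eps u_H)\le(X(T)x_0,x_0)+C\eps^{1-2\gamma}\ell^2\norm{x_0}^2 .
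\]
The constant $C$ depends only on $\gamma$ and on a lower bound for $\lambda_1$.
\end{theorem}

\begin{proof}
Let $\norm{x_0}=1$. We apply Lemma~\ref{lem:comparison} with
\[
f_1=\Cc\e^{-tA}x_0,\qquad f_2=\Cc\Ec\e^{-tA_H}\Pi x_0,\qquad G_1=\Cc S\Bc,\qquad G_2=\Cc S_H\Bc .
\]

(a) The function $f_1$ is a free response because $\lambda^\gamma\le\psi(\lambda)$. By \eqref{eq:relations},
\begin{equation}\label{eq:Ebound}
\norm{\Ec\xi}^2=\norm\xi^2+\norm{\Pi'\Ec\xi}^2\le\norm{(I+\eps_HA_H)^{1/2}\xi}^2 .
\end{equation}
Interpolating between this and the last identity in \eqref{eq:relations} gives $\norm{A^\gamma\Ec\xi}\le\norm{\psi(A_H)\xi}$. Hence $f_2$ is a free response with $W=\Cc\Ec\psi(A_H)^{-1}$ and $\norm W\le1$.

(b) We have $\hat f_2=\Cc S_H\Pi x_0$, so that \eqref{eq:identity} gives
\[
\hat f_1-\hat f_2=\Cc S\Pi'(x_0-s\Pi'S_H\Pi x_0).
\]
Taking adjoints in \eqref{eq:fine} with $\gamma=0$ shows that $\norm{\Pi'S_H}\le2\eps_H$. The difference therefore has norm at most $3\eps^{1-\gamma}$ for $|s|\le1/\eps$.

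(c) Let $x$ and $x_H$ be as in Lemma~\ref{lem:resolvent}. Under alternative (i), $\norm{A^\gamma\dot x}\le\Gamma\norm{\dot u}\le\Gamma\norm{\Gc_i\dot u}$ for both $i$. Under alternative (ii), $\norm{\dot x}\le\Gamma\norm{\Gc_1\dot u}$ and $\norm{\dot x_H}\le\Gamma\norm{\Gc_2\dot u}$. In either case, \eqref{eq:relative} gives
\begin{equation}\label{eq:graph}
\norm{(G_1-G_2)u}\le\norm{A^\gamma(x-x_H)}\le2\Gamma\eps_H\norm{\Gc_i\dot u},\qquad i=1,2 .
\end{equation}

Thus the lemma applies with $C_0=3$, and the two minimal costs differ by at most $C\eps^{1-2\gamma}\ell^2$. Since $X(T)-X_H(T)\Pi$ is self-adjoint, this proves the first claim. The second follows from the first and the lemma with the indices interchanged.
\end{proof}

\begin{remark}
The only property of $\Vms$ used above is \eqref{eq:approx}. For smooth problems with $H^2$-regularity, one may therefore use $V_H$ itself. If the LOD correctors are computed on all of $\Omega$, the Galerkin error for $A^{-1}g$ lies in $V_{\mathrm f}$, and \eqref{eq:approx} holds with a constant independent of $\beta$. Under alternative (ii), the error bound is then independent of $\beta$ as well.
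\end{remark}

\begin{remark}
Under alternative (ii), the first estimate passes to the singular problem $\Rc=0$, with minima replaced by infima. Indeed, for $\Rc=\nu I$ both minimal costs decrease to these infima as $\nu\to0$.
\end{remark}

\subsection{Lower bounds}
Here $A$ is the differential operator, so that $\lambda_{N+2}\le CN^{2/d}\le CH^{-2}$. The power of $H$ in Theorem~\ref{thm:main} cannot be improved. For $\Bc=0$, $\Cc=A^\gamma$ and $\Qc=I$ we have $X(\infty)=\frac12A^{2\gamma-1}$. Its distance to any operator of rank $N$ is at least $\frac12\lambda_{N+1}^{2\gamma-1}\ge cH^{2-4\gamma}$.

We now show that no choice of trial space gives the Galerkin method the uniform accuracy of Theorem~\ref{thm:main}. For a subspace $V_N\subset V$ of dimension $N$, let $X_N$ be the solution of the Galerkin-projected ARE, composed with the $L^2$-orthogonal projection onto $V_N$. Taking $V_N=\Vms$ gives the method of \cite{MPS}.

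\begin{theorem}\label{thm:lower}
Let $\Qc=\Rc=I$ and $U=\R$. There are $c,C>0$, depending only on $\lambda_1$, such that the following holds for every $V_N$.
\begin{itemize}
\item[(a)] For each $\theta\in[0,1]$ there are bounded operators $\Bc$ and $\Cc$, with $\norm{A^{-\theta}\Bc}\le C$ and $\norm\Cc\le C$, such that $\norm{X(\infty)-X_N}\ge c\lambda_{N+2}^{\theta-1}$.
\item[(b)] For $\Cc=I$ there is a bounded operator $\Bc$ such that $\norm{X(\infty)-X_N}\ge c$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $b\in\operatorname{span}\{e_2,\dots,e_{N+2}\}$ orthogonal to $V_N$, scaled so that $v=A^{-1}b$ has norm one. For $\Bc u=(e_1+\mu b)u$, the operator $X_N$ does not depend on $\mu$. It therefore suffices to separate the exact minimal costs at $x_0=e_1$ for two values of $\mu$.

In (a) we take $\Cc=(\,\cdot\,,e_1+v)$. In both (a) and (b), the problem with $\mu=0$ is then scalar. Its minimal cost is $p=(1+\lambda_1^2)^{1/2}-\lambda_1$. This is attained by the state $y_0e_1$ and the control $u_0=-py_0$, where $y_0(t)=\e^{-(\lambda_1+p)t}$.

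(a) For $\mu>0$, the control $u_0$ gives the output $y_0+\mu gu_0$, with the multiplier $g(s)=(A(s+A)^{-1}v,v)$. We have $|g|\le1$ and $\re g(\mathrm i\omega)\ge\lambda_1^2/(\lambda_1^2+\omega^2)$. By Plancherel's theorem, the cost is at most
\[
p-2p\mu(y_0,gy_0)+\mu^2\norm{u_0}^2\le p-c\mu
\]
for $\mu\le\mu_0$, where $\mu_0>0$ depends only on $\lambda_1$. We choose $\mu=\mu_0(\lambda_1/\lambda_{N+2})^{1-\theta}$. Then $\norm{A^{-\theta}\mu b}\le\mu\lambda_{N+2}^{1-\theta}\le C$, as required.

(b) Let $u_\mu$ be the optimal control. Its cost is at most $1/(2\lambda_1)$, the cost of $u=0$. Hence $u_\mu$ is bounded, and $\norm{Sbu_\mu}\le C/\mu$. The map $u\mapsto Sbu$ is injective, so $u_\mu\rightharpoonup0$ as $\mu\to\infty$. The $e_1$-component of the state then converges weakly to $\e^{-\lambda_1t}$. By weak lower semicontinuity, the minimal cost tends to $1/(2\lambda_1)>p$.
\end{proof}

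\section{Matrix-valued formulation}\label{sec:matrix}
From here on, generic constants may also depend on $\alpha$, $\beta$, $\Omega$ and the mesh regularity. They remain independent of $\Bc$, $\Rc$, $\Gamma$, $T$, the mesh widths and the variations of $\kappa$. The minimizing property of $\Ec$, together with \eqref{eq:inverse} and \eqref{eq:Ebound}, gives
\begin{equation}\label{eq:bounded}
\norm{A_H}\le CH^{-2},\qquad\norm\Ec\le C .
\end{equation}

In this section, $A$ is the finite element operator on a quasi-uniform refinement of width $h\le H$. Thus $\norm A\le Ch^{-2}$. Define $\Phi\colon\R^N\to V_h$ by $\Phi\bm x=H^{-d/2}\sum_i\bm x_iR_k\varphi_i$, and let $\bm M=\Phi^*\Phi$. All coarse operators are obtained from a single saddle point problem:
\begin{equation}\label{eq:saddle}
\Lc=\begin{pmatrix}A&\Phi\\\Phi^*&0\end{pmatrix},\qquad\Lc^{-1}=\begin{pmatrix}\Fc&E\\E^*&-\bm K\end{pmatrix}.
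\end{equation}
Here $\bm K=(\Phi^*A^{-1}\Phi)^{-1}$ and $E=A^{-1}\Phi\bm K$. On $\Vms$ we have $A_H=\Phi\bm K\Phi^*$ and $\Ec=E\Phi^*$.

Writing $X_H\Pi=\Phi\bm X\Phi^*$, we turn \eqref{eq:DREH} into
\[
\bm M\dot{\bm X}\bm M=\bm M\bm X\bm A+\bm A\bm X\bm M+\bm C^*\Qc\bm C-\bm Y^*\Rc_H^{-1}\bm Y,
\]
where
\[
\bm A=-\bm M\bm K\bm M,\qquad\bm B=\bm ME^*\Bc,\qquad\bm C=\Cc E\bm M,\qquad\bm Y=\bm B^*\bm X\bm M+\Dc_H^*\Qc\bm C .
\]
The quantities $\bm M$, $\bm K$ and $E$ depend only on $\kappa$ and the meshes. With finitely many inputs, $\Dc_H$ requires one application of $\Fc$ per input. The matrix $\Rc_H$ has one row and one column per input.

\subsection{Localization}
We approximate $\Lc^{-1}$ by a polynomial in local solution operators, following the approach of \cite{KPY}. Let $(v,w)_*=a(v,w)+H^{-2}(v,w)$. For each coarse vertex $z$, let $P_zg$ solve $(P_zg,w)_*=(g,w)$ in the subspace of $V_h$ supported on the elements adjacent to $z$. The coarse hat functions form a partition of unity with gradients $O(H^{-1})$. Standard additive Schwarz theory \cite[Chapters~2--3]{TW} therefore shows that $\sum_zP_z$ is spectrally equivalent to $(A+H^{-2})^{-1}$.

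Equip $V_h\times\R^N$ with the norm $(\norm w_*^2+H^2|\bm x|^2)^{1/2}$. The form of $\Lc$ is uniformly bounded in this norm. The form $a$ is uniformly coercive on $\ker\Phi^*$, since $\norm w^2\le\eps_Ha(w,w)$ there. The inf-sup condition follows from \eqref{eq:inverse} by taking $w=\Phi\bm x$.

Put $\Pc=\operatorname{diag}(\sum_zP_z,H^{-2}I)$. By Brezzi's theorem \cite{Brezzi}, the spectrum of $\Pc^{1/2}\Lc\Pc^{1/2}$ lies in a set $\{c_1\le|t|\le c_2\}$ with uniform $c_1,c_2>0$. For the polynomial $p_n(t)=(1-(1-t^2/c_2^2)^n)/t$, the operator $p_n(\Pc\Lc)\Pc$ is symmetric, and
\[
\norm{p_n(\Pc\Lc)\Pc-\Lc^{-1}}\le CH^{-2}\e^{-cn}
\]
in the operator norm of $L^2\times\R^N$.

We define $\tilde A_H$, $\tilde\Ec$ and $\Fc_n$ from the blocks of $p_n(\Pc\Lc)\Pc$, just as $A_H$, $\Ec$ and $\Fc$ arise from \eqref{eq:saddle}. Let $\delta=\min\{1,\lambda_1/2\}h^5$. We choose $n=O(\log h^{-1})$ so that all three errors are at most $\delta$, and put $\tilde\Fc=\Fc_n+2\delta I$.

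Each application of $\Pc\Lc$ enlarges supports by $O(k)$ layers. The response to locally supported data is therefore computed within $O(\log H^{-1}\log h^{-1})$ coarse layers. This number does not depend on $\Bc$ or $\Rc$.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass:basic} and~\ref{ass:gain} hold for the finite element operators. Then both estimates of Theorem~\ref{thm:main} remain valid, with a generic constant as in this section, when $A_H,\Ec,\Fc$ are replaced by $\tilde A_H,\tilde\Ec,\tilde\Fc$. Here the coarse input operator is $\tilde\Ec^*\Bc$.
\end{theorem}

\begin{proof}
We have $\tilde A_H\ge\lambda_1/2$ and $\tilde\Fc\ge\delta$. Let $\tilde S=\tilde\Fc+\tilde\Ec(s+\tilde A_H)^{-1}\tilde\Ec^*$. For $\re s\ge0$, these bounds and \eqref{eq:bounded} give
\[
\norm{\tilde S-S_H}\le C\delta,\qquad\re(\tilde Sg,g)\ge\delta\norm g^2 .
\]
Hence $\tilde S^{-1}$ is a multiplier of norm at most $1/\delta$, and $\norm{S_H\tilde S^{-1}}\le C$.

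We check the hypotheses of Lemma~\ref{lem:comparison}. Condition (a) follows by interpolation from $\norm{\tilde\Ec}\le C$ and
\[
\norm{A^{1/2}\tilde\Ec\xi}\le\norm{A_H^{1/2}\xi}+Ch^{-1}\delta\norm\xi\le C\norm{\tilde A_H^{1/2}\xi}.
\]
Condition (b) persists, since localization changes $\hat f_2$ by at most $Ch^{-1}\delta\le C\eps$.

For (c), let $x$ and $x_H$ be as in Lemma~\ref{lem:resolvent}, and let $\tilde x=\tilde S\Bc u$. We have $\Bc u=\dot x+Ax=\Pi\dot x_H+Ax_H$. Thus, for both $v=x$ and $v=x_H$,
\[
\norm{A^\gamma(\tilde x-x_H)}\le Ch^{-1}\delta\norm{\Bc u}\le Ch^2(\norm v+\norm{\dot v}).
\]
Together with \eqref{eq:relative}, this gives
\[
\norm{A^\gamma(\tilde x-x)}\le C\eps_H(\norm{A^\gamma v}+\norm{A^\gamma\dot v}).
\]
Under alternative (i), we take $v=x$ and argue as in Theorem~\ref{thm:main}. Under alternative (ii), we take $v=x$ for $i=1$. For $i=2$ we take $v=x_H=S_H\tilde S^{-1}\tilde x$, which satisfies $\norm{x_H}\le C\norm{\tilde x}\le C\Gamma\norm{\Cc\tilde x}$, and likewise for the derivative.
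\end{proof}

\section{Closed-loop performance}\label{sec:feedback}
When $\Rc$ is small, closeness of the Riccati operators does not by itself show that the coarse gain can be applied to the original system. We now show that it can, provided that the measurement is filtered.

Let $T=\infty$ and $\gamma=0$. We use the operators of Section~\ref{sec:coarse} and the stationary gain $\Kc$ from \eqref{eq:DREH}. Consider the controller
\begin{equation}\label{eq:controller}
u=-\Kc(\zeta+r),\qquad\dot\zeta=-A_H\zeta+\Bc_Hu,\qquad\eta\dot r=-r+\Pi x-\zeta,\qquad\zeta(0)=r(0)=0 .
\end{equation}
It has the internal model structure of \cite{MZ}. It is time invariant, has $2N$ states, and measures only $\Pi x$. Its initial state does not depend on $x_0$. Setting $\eta=0$ would formally give $u=-\Kc\Pi x$.

\begin{theorem}\label{thm:feedback}
Let Assumptions~\ref{ass:basic} and~\ref{ass:gain} hold with $\gamma=0$, and put $\ell_H=\log H^{-1}$. There is a constant $C_1$ with the following property. If $\eta=C_1\Gamma H^2\ell_H^{1/2}\le1/3$, then the closed loop \eqref{eq:state}, \eqref{eq:controller} has a unique solution. This solution is square integrable on $(0,\infty)$, and
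\[
J_\infty(x_0,u)\le(X(\infty)x_0,x_0)+C\Gamma H^2\ell_H^{5/2}\norm{x_0}^2\qquad\text{for all }x_0\in L^2 .
\]
\end{theorem}

\begin{proof}
Let $\norm{x_0}=1$, and use the notation from the proof of Theorem~\ref{thm:main}.

We first bound $k_0=\norm{\Rc_H^{1/2}\Kc}$. The function $m=\Gc_2u_H$ is smooth and decays exponentially, and $\norm{m(0)}=\norm{\Rc_H^{1/2}\Kc\Pi x_0}$. Since $D_\tau m=\e^{-t/\tau}m(0)+\tau M_\tau\dot m$, we have $\tau^{-1/2}\norm{D_\tau m}\to\norm{m(0)}/\sqrt2$ as $\tau\to0$. Lemma~\ref{lem:projection}, with $\eps=\eps_H$ and $i\to-\infty$, therefore gives
\[
\norm{m(0)}\le\sqrt2\sum_{j\in\mathbb Z}\tau_j^{-1/2}\norm{D_j^*f_2}.
\]
By \eqref{eq:data}, the terms with $j\ge0$ sum to at most $C\ell_H^{1/2}$. For $j<0$, \eqref{eq:bounded} gives $\norm{D_j^*f_2}\le\tau_j\norm{\dot f_2}\le C\tau_j/H$, so these terms sum to at most $C$. Thus $k_0\le C\ell_H^{1/2}$. We choose $C_1$ so large that $\eta\ge\Gamma\eps_H\max\{1,4k_0\}$.

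Next we solve the loop. Since $-A_H-\Bc_H\Kc$ is stable, the first two equations in \eqref{eq:controller} define a multiplier $\Theta\colon r\mapsto u$. Completing the square with the coarse ARE gives
\[
\norm{\Gc_2\Theta r}=\norm{\Rc_H^{1/2}(u+\Kc\zeta)}\le k_0\norm r .
\]
Furthermore, $u_H=\Theta w_H$ with $w_H=\e^{-tA_H}\Pi x_0$. Put
\[
w=\Pi x-\zeta,\qquad w_0=\Pi\e^{-tA}x_0,\qquad\Delta=\Pi(S-S_H)\Bc .
\]
The closed loop is then equivalent to
\[
u=M_\eta\Theta w,\qquad w=w_0+\Delta M_\eta\Theta w .
\]
By \eqref{eq:graph}, every $v\in L^2(0,\infty;U)$ satisfies
\begin{equation}\label{eq:loop}
\max\{\norm{\Delta M_\eta v},\norm{(G_1-G_2)M_\eta v}\}\le2\Gamma\eps_H\eta^{-1}\norm{D_\eta\Gc_2v}.
\end{equation}
Hence the causal operator $\Delta M_\eta\Theta$ has norm at most $2\Gamma\eps_Hk_0/\eta\le1/2$. This proves existence, uniqueness and square integrability.

Finally, we estimate the cost. We have
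\[
(I-\Delta M_\eta\Theta)(w-w_H)=w_0-w_H+\Delta M_\eta u_H .
\]
The bound \eqref{eq:free}, applied with $\Cc=\Pi$ and $\eps=\eta$, gives $\norm{w_0-w_H}\le C\eta^{1/2}$. Lemma~\ref{lem:regularity} with $\eps=\eta$ gives $\norm{D_\eta m}\le C(\eta\ell_H)^{1/2}$. Using \eqref{eq:loop} twice, we find
\[
\norm{\Gc_1(u-M_\eta u_H)}=\norm{\Gc_1M_\eta\Theta(w-w_H)}\le3k_0\norm{w-w_H}\le C(\eta\ell_H)^{1/2}.
\]
The excess cost of any control $v$ equals $\norm{\Gc_1(v-u^*)}^2$, where $u^*$ is the exact optimal control. By Theorem~\ref{thm:main} with $\eps=\eta$, the excess cost of $M_\eta u_H$ is at most $C\eta\ell_H^2$. The triangle inequality gives the same bound for $u$.
\end{proof}

\section{Generalizations and future work}\label{sec:general}
\subsection{Cheap control with partial observation}
For $\gamma=0$, both alternatives of Assumption~\ref{ass:gain} imply that the solutions of \eqref{eq:state} with $x_0=0$ satisfy
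\begin{equation}\label{eq:detect}
\int_0^T\norm x^2\,dt\le\Gamma^2J_T(0,u)\qquad\text{for all }T\text{ and }u .
\end{equation}
This condition also holds, independently of the sizes of $\Bc$ and $\Rc^{-1}$, when the sensors cover a neighborhood of the actuators.

To see this for the differential operator, let $\Cc$ be the restriction to an open set $O\subset\Omega$, and let $\Qc=I$. Suppose that $A^{-1/2}\Bc$ is bounded, and that every $\Bc u$ is supported in a fixed closed set at distance $\varrho>0$ from $\Omega\setminus O$. Choose $\chi$ equal to zero near that set and to one outside $O$, with $|\nabla\chi|\le2/\varrho$. Testing \eqref{eq:state} with $\chi^2x$ gives
\[
\frac12\frac d{dt}\norm{\chi x}^2+a(\chi x,\chi x)=\int x^2\kappa\nabla\chi\cdot\nabla\chi\le4\beta\varrho^{-2}\norm{\Cc x}^2 .
\]
Thus \eqref{eq:detect} holds with $\Gamma=1+2(\beta/\lambda_1)^{1/2}/\varrho$.

Condition \eqref{eq:detect} alone suffices if a small penalty on $\dot\xi=-A_H\xi+\Bc_Hu$ is added to the coarse cost. The penalty is just an additional output, so the equation retains the form \eqref{eq:DREH}.

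\begin{theorem}\label{thm:partial}
Let Assumption~\ref{ass:basic} hold with $\gamma=0$, and let \eqref{eq:detect} hold with $\Gamma\ge1$. Suppose that $\eps=\Gamma^2\eps_H\le1/3$. Define $X_H$ with the additional cost $\eta^2\int_0^T\norm{\dot\xi}^2dt$, where $\eta=4\Gamma\eps_H$. Then
\[
\sup_{0<T\le\infty}\norm{X(T)-X_H(T)\Pi}\le C\eps\log^2\eps^{-1}.
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:comparison} to the outputs $(\Cc x,0)$ and $(\Cc x_H,\eta\dot\xi)$. The new component of $f_2$ is $-\eta A_H\e^{-tA_H}\Pi x_0$. By \eqref{eq:bounded}, $\eta^2\lambda^2\le C\eps\lambda$ on the spectrum of $A_H$, which gives (a). The Laplace transform of this component has norm at most $\eta\le4\eps$, which gives (b).

For (c), let $x_0=0$. By \eqref{eq:resolvents} and \eqref{eq:identity}, $\xi=\Pi x+s(s+A_H)^{-1}\Ec^*\Pi'x$. Hence $\norm{\dot\xi}\le C\norm{\dot x}$, and clearly also $\norm{\dot\xi}\le\norm{\dot x_H}$. With \eqref{eq:relative}, we obtain
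\[
\norm{(G_1-G_2)u}\le C\eta\min\{\norm{\dot x},\norm{\dot x_H}\}.
\]
Since $\eta\Gamma=4\eps$, condition (c) for $i=1$ follows from \eqref{eq:detect}. For $i=2$, it suffices to prove that $\norm{x_H}\le6\Gamma\norm{\Gc_2u}$ for every $u$.

We use Leech's factorization theorem \cite{Leech} in its time-reversed half-plane form. If two multipliers satisfy $\norm{F_1u}\le\Gamma\norm{F_2u}$ in $L^2(0,T)$ for all $T$ and $u$, then $F_1=LF_2$ for a multiplier $L$ of norm at most $\Gamma$. By \eqref{eq:detect}, there is thus such an $L$ with
\[
S(s)\Bc=L(s)\begin{pmatrix}\Cc S(s)\Bc\\I\end{pmatrix}.
\]
Put $s'=s/(1+\eta s)$, so that $\re s'>0$, $|s'|\le1/\eta$ and $s'-s=-\eta ss'$. Equation \eqref{eq:quasistatic} can be written as
\[
x_H-r=S(s')\Bc u,\qquad r=s'S(s')(\Pi'x_H-\eta\dot\xi).
\]
By \eqref{eq:fine} and $\norm{s'S(s')}\le1$, we have $\norm r\le(4\Gamma)^{-1}\norm{x_H}+\norm{\Gc_2u}$. The factorization at $s'$ gives $\norm{x_H-r}\le\Gamma(\norm{\Gc_2u}+\norm r)$. Consequently,
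\[
\norm{x_H}\le\Gamma\norm{\Gc_2u}+2\Gamma\norm r\le3\Gamma\norm{\Gc_2u}+\tfrac12\norm{x_H},
\]
which completes the proof.
\end{proof}

\begin{remark}
Some condition linking sensors and actuators is needed if the coarse space is only known to satisfy \eqref{eq:approx}. Let $\Pi$ project onto $e_1,\dots,e_N$, and choose $m,n>N$ with $\lambda_m\ne\lambda_n$. Take $\Bc u=(\lambda_me_m-\lambda_ne_n)u$, $\Cc=(\,\cdot\,,e_1+e_m+e_n)$ and $\Qc=1$. Then $\Bc_H=0$ and $\Dc_H=0$, so the coarse cost at $x_0=e_1$ is at least $1/(2\lambda_1)$ for $T=\infty$. The exact transfer function is $(\lambda_m-\lambda_n)s/((s+\lambda_m)(s+\lambda_n))$, which has dense range in $L^2(0,\infty)$. The exact minimal cost therefore tends to zero as $\Rc\to0$.
\end{remark}

\subsection{Open questions}
The analysis does not cover terminal costs, or operators $A$ that are unstable or not self-adjoint. We do not know whether the logarithmic factors for $\gamma=0$ are necessary. We also do not know whether the filter in \eqref{eq:controller} can be omitted uniformly in $\Rc$. Finally, Theorem~\ref{thm:local} localizes the assembly of the coarse system, but not the inversion of $\Rc_H$. For very many actuators, it would be useful to know when that inverse is itself approximately local.

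\begin{thebibliography}{99}
\bibitem{BGS} S.~C. Brenner, J.~C. Garay and L.-Y. Sung, \emph{Multiscale finite element methods for an elliptic optimal control problem with rough coefficients}, J. Sci. Comput., 91 (2022), article 76.
\bibitem{Brezzi} F.~Brezzi, \emph{On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers}, RAIRO Anal. Num\'er., 8 (1974), pp.~129--151.
\bibitem{Curtain} R.~F. Curtain, \emph{Regular linear systems and their reciprocals: applications to Riccati equations}, Systems Control Lett., 49 (2003), pp.~81--89.
\bibitem{GS} T.~T. Georgiou and M.~C. Smith, \emph{Optimal robustness in the gap metric}, IEEE Trans. Automat. Control, 35 (1990), pp.~673--686.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{HSA} E.~Hansen, T.~Stillfjord and T.~{\AA}berg, \emph{Convergence analysis of a full discretization of operator-valued differential Riccati equations}, arXiv:2604.25411, 2026.
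\bibitem{HM} P.~Henning and A.~M{\aa}lqvist, \emph{Localized orthogonal decomposition techniques for boundary value problems}, SIAM J. Sci. Comput., 36 (2014), pp.~A1609--A1634.
\bibitem{KKO} P.~Kokotovi\'c, H.~K. Khalil and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}, Academic Press, 1986.
\bibitem{KPY} R.~Kornhuber, D.~Peterseim and H.~Yserentant, \emph{An analysis of a class of variational multiscale methods based on subspace decomposition}, Math. Comp., 87 (2018), pp.~2765--2774.
\bibitem{KK} M.~Kroller and K.~Kunisch, \emph{Convergence rates for the feedback operators arising in the linear quadratic regulator problem governed by parabolic equations}, SIAM J. Numer. Anal., 28 (1991), pp.~1350--1385.
\bibitem{KS} H.~Kwakernaak and R.~Sivan, \emph{The maximally achievable accuracy of linear optimal regulators and linear optimal filters}, IEEE Trans. Automat. Control, 17 (1972), pp.~79--86.
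\bibitem{LT} I.~Lasiecka and R.~Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories I}, Cambridge University Press, 2000.
\bibitem{Leech} R.~B. Leech, \emph{Factorization of analytic functions and operator inequalities}, Integral Equations Operator Theory, 78 (2014), pp.~71--73.
\bibitem{LA} Y.~Liu and B.~D.~O. Anderson, \emph{Singular perturbation approximation of balanced systems}, Internat. J. Control, 50 (1989), pp.~1379--1405.
\bibitem{MPS} A.~M{\aa}lqvist, A.~Persson and T.~Stillfjord, \emph{Multiscale differential Riccati equations for linear quadratic regulator problems}, SIAM J. Sci. Comput., 40 (2018), pp.~A2406--A2426; arXiv:1706.04380.
\bibitem{MP} A.~M{\aa}lqvist and D.~Peterseim, \emph{Localization of elliptic multiscale problems}, Math. Comp., 83 (2014), pp.~2583--2603.
\bibitem{MZ} M.~Morari and E.~Zafiriou, \emph{Robust Process Control}, Prentice Hall, 1989.
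\bibitem{Savare} G.~Savar\'e, \emph{Regularity results for elliptic equations in Lipschitz domains}, J. Funct. Anal., 152 (1998), pp.~176--201.
\bibitem{TW} A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\end{thebibliography}
\end{document}
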